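# How Many Indicators Are Needed for Conditional Quantile Screening in Joint Factor Models?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We screen $p$ covariates for an effect on the conditional quantiles of latent factors that are measured by $d$ indicators. Signal is measured by the mean squared deviation (MSD) index of Pan, Xiong and Ai. We assume $r$-smooth conditional quantiles with $r>1/2$, regularity conditions on the factor distributions, independent measurement errors with four moments, and separated, delocalized loadings whose strength has known order $\lambda\in[1,d]$. A procedure that deconvolves the factor scores, using only their residuals, retains every covariate whose index exceeds a constant multiple of
$$\Big(\frac{\sqrt{\log p}}{n}\Big)^{4r/(4r+1)}+\frac{\log p}{n}+\frac{1}{\lambda\min\{d,\log(n/\log p)\}}$$
and discards those of zero index, with high probability. This holds when the displayed quantity is small, $\log(nd)=O(\log p)$, and either $\lambda\asymp d$ or $d\log n=O(n)$. A matching lower bound holds even if the loadings and the error law are known. For pervasive factors and signals of order $n^{-\kappa}$, the admissible range grows from $\kappa<1/4$ to $\kappa<4r/(4r+1)$, and the critical number of indicators is of order $n^\kappa/\log n$.

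*Key words:* Deconvolution, High-dimensional screening, Joint models, Minimax rate, Weak factors.

## 1. Introduction

Traits such as well-being or cognitive ability are recorded only through imperfect indicators. Joint models describe the indicators by a factor model and then regress the factors on covariates. When there are many covariates, screening is a natural first step. The investigator must then decide how many subjects to recruit and how many indicators to record for each.

For an observed response, Fan et al. (2011) and He et al. (2013) developed nonparametric screening for the mean and for quantiles. Yu et al. (2023) treated latent responses under a linear regression. The work closest to ours is Pan et al. (in press), who introduced the MSD index and computed it from robust factor scores. Their Theorem 2 states uniform concentration, sure screening and rank consistency for signals of order $n^{-\kappa}$. Its error probabilities contain the term $\exp(-cn^{1-4\kappa})$, so it is informative only for $\kappa<1/4$. It also assumes pervasive factors.

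Three questions remain. How weak can the signal be? Can the factors be weak as well? And how does the answer depend on $d$? The last question matters because the noise in a factor score distorts its conditional quantiles, however large $n$ is.

Related distortions have been studied outside screening. Jochmans and Weidner (2024) correct quantiles computed from noisy draws when the latent density has several derivatives. Dattner et al. (2016) estimate quantiles under an unknown, ordinary smooth error law. Chakraborty and Dunson (2026) study when the ambient dimension permits oracle rates in factor-assisted density estimation. For binomial mixtures with $d$ trials, Tian et al. (2017) and Vinayak et al. (2019) obtain Wasserstein rates $1/d$ and $(d\log n)^{-1/2}$, in different ranges of $d$. Our last term is an analogue of these two rates. Here, however, the loadings and all $d$ error laws are unknown, and $p$ conditional distributions must be examined at once.

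This paper makes three contributions, under the conditions of Section 3.

First, we determine the minimax order of the screening threshold in the regimes given in the abstract. Its first two terms are the usual cost of detecting a smooth function among $p$ candidates; compare Ingster and Stepanova (2014) and Butucea and Stepanova (2017) in Gaussian white noise. The new result is that the third term is the entire additional cost of not observing the factors.

Second, we attain this threshold without symmetry of the errors or differentiability of the latent densities. Residuals determine the second derivatives of the errors' log characteristic functions only up to a bias of order $1/d$. We show that this accuracy is sufficient. We also improve the uniform estimation of the index itself.

Third, we show that some polynomial growth of $d$ is necessary for signals of order $n^{-\kappa}$. Consequently, two parts of Theorem 2 of Pan et al. (in press) need a stronger condition on $d$ than the one stated there.

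Section 2 describes the procedure, Section 3 presents the theory, and Section 4 discusses its limits. All proofs are in the Supplementary Materials at the end.

## 2. Deconvolved MSD Screening Procedure

### 2.1 Factor-Covariate Model

We observe $n$ independent copies of $(Z,X)\in\mathbb R^d\times[0,1]^p$, where
$$Z=\mu+Bf+\varepsilon,\qquad f=m(X)+\xi. \tag{2.1}$$
The $K$ factors have mean zero and identity covariance. The loading matrix is $B=(\sqrt{\lambda_1}v_1,\ldots,\sqrt{\lambda_K}v_K)$, with orthonormal $v_k$ and with each $\lambda_k$ of order $\lambda\in[1,d]$. Pervasive factors correspond to $\lambda=d$. No particular form is imposed on $m$ or $\xi$.

Fix $\tau\in(0,1)$. Let $F_k$ and $q_k$ be the distribution function and the $\tau$th quantile of $f_k$, and let $Q_{kj}(x)=Q_\tau(f_k\mid X_j=x)$. The MSD indices are
$$\delta_{kj}=E\{F_k(Q_{kj}(X_j))-\tau\}^2,\qquad \delta_j=\max_{k\le K}\delta_{kj}.$$
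The active set $\mathcal A_\tau$ consists of those $j$ for which some $Q_\tau(f_k\mid X)$ depends on $X_j$.

### 2.2 A Deconvolution Kernel Built from Residuals

Choose a confidence parameter $t\ge\log(npd)$ and put
$$\rho_t=(\sqrt t/n)^{4r/(4r+1)}+t/n,\qquad \ell_t=\min\{d,\log(n/t)\},\qquad \Psi_t=\rho_t+\frac1{\lambda\ell_t}.$$
A parameter $\ell\in[1,\ell_t]$ sets the amount of deconvolution. The constants $r,A$ and the orientation vectors $o_k$ are those of Section 3. The constant $c_*$ is small and $C_*$ is large, both depending only on $(\tau,K,r,A)$.

Fix an even, infinitely differentiable function $\Upsilon$, supported in $[-1,1]$, with $\Upsilon(0)=1$. Divide the sample into blocks $I_1,\ldots,I_5$ of size $N=\lfloor n/5\rfloor$.

**Algorithm 1: Residual deconvolution**

*Step 1 (Loadings).* On $I_1$, compute the coordinatewise medians $\hat\mu$. Apply the covariance estimator of Oliveira and Rico (2024), at confidence $1-e^{-t}$, to the differences $(Z_{2i}-Z_{2i-1})/\sqrt2$. Set the diagonal of the result to zero and take the $K$ leading unit eigenvectors. Orient the $k$th to have a nonnegative inner product with $o_k$, and clip its entries to $[-A/\sqrt d,A/\sqrt d]$. Call it $\hat v_k$, and let $\hat P=\sum_k\hat v_k\hat v_k^T$.

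*Step 2 (Error laws).* On $I_2$, form the residuals $R_i=(I-\hat P)(Z_i-\hat\mu)$. For each $l\le d$, let $U_l$ have the empirical distribution of $R_{il}I(|R_{il}|\le\sqrt\ell)$. Let $\hat\varphi_l$ be the characteristic function of $U_l-EU_l$.

*Step 3 (Kernel).* For each $k$, suppressed in the notation, put
$$Y_i=\hat v_k^TZ_i/\sqrt\lambda,\qquad h=(c_*\sqrt{\lambda\ell})^{-1},\qquad w=c_*\sqrt\ell\,\hat v_k,\qquad \hat\varphi(z)=\prod_{l=1}^d\hat\varphi_l(zw_l),$$
$$D(v)=\frac1{2\pi}\int_{-1}^1e^{-\mathrm izv}\frac{\Upsilon(z)}{\hat\varphi(z)}\,dz,\qquad H(y)=\int_{-\infty}^{y/h}D(v)\,dv. \tag{2.2}$$
If $\hat\varphi$ has a zero in $[-1,1]$, set all the statistics below to zero.

The quantity $H(y-Y_i)$ stands in for the indicator that the noise-free score is at most $y$.

### 2.3 Screening Statistics

Let $\hat F(y)=N^{-1}\sum_{i\in I_3}H(y-Y_i)$, and let $\hat q$ be the smallest solution of $\hat F(y)=\tau$. Let $\mathcal S_s$ be the space of piecewise polynomials of degree less than $\lceil r\rceil$ on $s$ equal cells of $[0,1]$. Let $\Phi_s$ be the vector of its orthonormal piecewise Legendre basis functions.

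With $s=\lceil\rho_t^{-1/(2r)}\rceil$, the screening score is
$$T_{kj}=\hat\theta_4^T\hat\theta_5,\qquad \hat\theta_m=\frac1N\sum_{i\in I_m}\{H(\hat q-Y_i)-\tau\}\Phi_s(X_{ij}).$$

To estimate the index itself, put $s_1=\lceil n^{1/(2r+1)}\rceil$, $L(y)=\int_0^y\{H(z)-\tau\}dz$ and $\mathcal G=\{g\in\mathcal S_{s_1}:\|g-\hat q\|_\infty\le C_*\}$. Define
$$\hat Q\in\arg\min_{g\in\mathcal G}\sum_{i\in I_4}L\{g(X_{ij})-Y_i\},\qquad \hat\delta_{kj}=\frac1N\sum_{i\in I_5}\{\hat F(\hat Q(X_{ij}))-\tau\}^2.$$
Finally, let $T_j=\max_kT_{kj}$ and $\hat\delta_j=\max_k\hat\delta_{kj}$.

**Remark 1.** Several ingredients are established ideas. Deconvolution kernels go back to Stefanski and Carroll (1990). Horowitz and Markatou (1996) and Delaigle et al. (2008) estimate error characteristic functions from residuals or replicates. Diagonal deletion is analyzed by Cai et al. (2021), and corrected check losses by Wang et al. (2012). Shao and Zhang (2014) screen with signs taken at the unconditional quantile.

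## 3. Theoretical Results

Fix $K$, $r>1/2$ and $A\ge2$, and put $a=1/A$. The following conditions are imposed for all $k$, $j$ and $x$.

**(A1)** (Condition on covariates and quantiles) The density of $X_j$ lies in $[a,A]$. The function $Q_{kj}$ has Hölder norm of order $r$ at most $A$.

**(A2)** (Condition on local densities) The density of $f_k$ is at least $a$ within distance $a$ of $q_k$. Its conditional density given $X_j=x$ is at least $a$ within distance $a$ of $Q_{kj}(x)$.

**(A3)** (Condition on latent factors) We have $E\|f\|^4\le A$. For all $u\in\mathbb R^K$ and $v,y\in\mathbb R$,
$$|P(f_k+u^Tf\le y+v)-P(f_k\le y)|\le A(\|u\|+|v|).$$
The same inequality holds conditionally on $X_j=x$ whenever $|y-Q_{kj}(x)|\le a$.

**(A4)** (Condition on errors) The $\varepsilon_l$ are centered and mutually independent, and $\varepsilon$ is independent of $(f,X)$. Also $E\varepsilon_l^2\ge a$ and $E\varepsilon_l^4\le A$.

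**(A5)** (Condition on loadings) We have $\lambda_1\le A\lambda$, $\lambda_k-\lambda_{k+1}\ge a\lambda$ with $\lambda_{K+1}=0$, and $\|v_k\|_\infty\le A/\sqrt d$. Unit vectors $o_k$ with $o_k^Tv_k\ge a$ are given.

These conditions relate to (C1)–(C10) of Pan et al. (in press) as follows. Their (C2) bounds the marginal factor densities above and below, which we read as holding on a supporting interval. The factors are then bounded. This implies (A3), because the two events there differ only if $|f_k-y|\le|v|+\|u\|\|f\|$. Their (C8) and (C10) give $c_{B1}dK(K+1)/2\le\operatorname{tr}(BB^T)\le c_u^2Kd$, so $K$ is bounded there too.

Their conditions therefore imply ours with $\lambda=d$, apart from two additions. We require $\varepsilon$ to be independent of $X$ jointly with $f$. We also fix the signs of the factors, since reversing a sign exchanges the levels $\tau$ and $1-\tau$. In the other direction, we allow weak factors and unbounded factors.

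Throughout, $c$ and $C$ denote positive constants depending only on $(\tau,K,r,A)$. Put
$$b^2=\frac1{\lambda\ell}+\frac d{n\lambda}+\frac tn,\qquad \eta_t=\Psi_t+\frac d{n\lambda}.$$

**Theorem 1.** *Under (A1)–(A5), there are constants $c_0,C_1>0$ with the following property. If $t\ge\log(npd)$, $1\le\ell\le\ell_t$ and $b\le c_0$, then all the statements below hold with probability at least $1-C_1e^{-t}$.*

*(i) (Uniform estimation) We have $\max_j|\hat\delta_j^{1/2}-\delta_j^{1/2}|\le\epsilon_n$, where*
$$\epsilon_n^2=C_1\Big\{e^{\ell/4}\Big(n^{-2r/(2r+1)}+\frac tn\Big)+\frac1{\lambda\ell}+\frac d{n\lambda}\Big\}.$$

*(ii) (Sure screening property) If $\ell=\ell_t$, then*
$$C_1^{-1}\delta_j-C_1\eta_t\le T_j\le C_1(\delta_j+\eta_t)\quad\text{for all }j. \tag{3.1}$$
*Hence $\hat{\mathcal A}_\tau=\{j:T_j>2C_1\eta_t\}$ satisfies*
$$\{j:\delta_j\ge4C_1^2\eta_t\}\subset\hat{\mathcal A}_\tau\subset\{j:\delta_j>\eta_t\}.$$

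*(iii) (Rank consistency property) If $\ell=\ell_t$ and*
$$\min_{j\in\mathcal A_\tau}\delta_j>C_1^2\Big(\max_{j\notin\mathcal A_\tau}\delta_j+2\eta_t\Big),$$
*then $T_j$ ranks every active covariate above every inactive one. For any admissible $\ell$, the same is true of $\hat\delta_j$ if $\min_{j\in\mathcal A_\tau}\delta_j^{1/2}-\max_{j\notin\mathcal A_\tau}\delta_j^{1/2}>2\epsilon_n$.*

In particular, $\hat{\mathcal A}_\tau=\mathcal A_\tau$ when the active indices are at least $4C_1^2\eta_t$ and the inactive ones vanish. The next result shows that no procedure works far below $\Psi_t$.

**Theorem 2.** *Let $A\ge A_0(\tau,K,r)$, $d\ge K$, $1\le\lambda\le d$ and $1\le t=\log p\le n/e$. There exist $\mu$, $B$, orientation vectors and an error law, all of which may be revealed, such that the following holds. For every rule $\hat S$ with $|\hat S|\le\sqrt p$, there is a law satisfying (A1)–(A5) with*
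$$\mathcal A_\tau=\{J\},\qquad \delta_J\ge c\Psi_t,\qquad \delta_j=0\ \ (j\ne J),\qquad P(J\in\hat S)\le p^{-1/8}.$$

Suppose that $\log(nd)=O(\log p)$, and that $d=O(\lambda\log p)$ or $d\log n=O(n)$. Then $\eta_{\log(npd)}\asymp\Psi_{\log p}$ whenever the latter is small. In these regimes, Theorems 1 and 2 identify $\Psi_{\log p}$ as the minimax threshold, up to a constant factor.

For example, take $\lambda=1$, $\log n\le d\le n/\log n$ and $p=n$. The noise in the factor scores does not vanish, yet signals of order $1/\log n$ can be screened, and this order is optimal.

For comparison with Pan et al. (in press), we specialize to pervasive factors.

**Corollary 1.** *Assume (A1)–(A5) with $\lambda=d$, and let $t\ge\log(npd)$. For large $n$, each conclusion below holds with probability at least $1-C_1e^{-t}$.*

*(i) Let $0<\kappa<4r/(4r+1)$, $\ell=\ell_t$, $d\log n/n^\kappa\to\infty$ and*
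$$t=o\big(\min\{n^{1-\kappa},\,n^{2-\kappa(4r+1)/(2r)}\}\big).$$
*For any fixed $c_1>0$, the set $\hat{\mathcal A}_\tau$ contains every $j$ with $\delta_j\ge c_1n^{-\kappa}$ and no $j$ with $\delta_j=0$.*

*(ii) Let $0<\kappa<r/(2r+1)$, $\ell=1$, $d/n^{2\kappa}\to\infty$ and $t=o(n^{1-2\kappa})$. Then $\max_j|\hat\delta_j-\delta_j|=o(n^{-\kappa})$. Hence an additive gap $c_1n^{-\kappa}$ between active and inactive indices gives rank consistency. If $t\le n^{1-2\kappa-\gamma}$ for a fixed $\gamma>0$, it suffices that $d\log n/n^{2\kappa}\to\infty$, with $\ell$ a small multiple of $\log n$.*

Both ranges of $\kappa$ strictly contain $(0,1/4)$, and both bounds on $t$ are polynomially larger than $n^{1-4\kappa}$. The requirements on $d$ are stronger than (C9) of that paper. They are unavoidable even in its simplest setting.

**Theorem 3.** *Let $K=1$, $\mu=0$, $B=(1,\ldots,1)^T$ and $\varepsilon\sim N(0,I_d)$. Consider laws satisfying (A1)–(A5), with $A\ge A_0$, under which $X$ is uniform and $f$ is marginally uniform on $[-\sqrt3,\sqrt3]$. Fix $\kappa>0$ and $C_2>0$.*

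*(i) Suppose $d\log n=o(n^\kappa)$. For any rules $\hat S$ with a deterministic size bound $o(p)$, there is a sequence of such laws with $\mathcal A_\tau=\{J\}$, $\delta_J\ge C_2n^{-\kappa}$, $\delta_j=0$ for $j\ne J$, and $P(J\in\hat S)\to0$.*

*(ii) Suppose $d\log n=o(n^{2\kappa})$. For any estimators $\tilde\delta_1$, there is a sequence of such laws with $\mathcal A_\tau=\{1\}$, $\delta_1\ge c$, and $P(|\tilde\delta_1-\delta_1|\ge C_2n^{-\kappa})\ge1/2-o(1)$.*

Within the ranges of Corollary 1, the critical number of indicators is thus $n^\kappa/\log n$ for screening and $n^{2\kappa}/\log n$ for estimating the index.

**Remark 2.** In the accepted version of Pan et al. (in press), (C9) reads $n^{4\kappa-1}\log n=o(d)$. For $\kappa<1/4$ this allows any $d\to\infty$. Take a small $\kappa>0$, $p=n$, $d=\lceil n^{\kappa/2}\rceil$ and $\lceil n^{1/(2r+1)}\rceil$ spline functions. The laws constructed for Theorem 3 then satisfy the conditions of their Theorem 2, whose error bounds tend to zero. Parts (i) and (iii) of that theorem therefore cannot hold under (C9) as stated. Its part (ii) does not bound the size of the selected set and is not contradicted.

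## 4. Discussions and Extensions

In the regimes identified after Theorem 2, the cost of a latent response is $1/(\lambda\ell_t)$. Knowing the loadings and the error laws does not reduce its order.

Some limitations remain. We do not know whether the term $d/(n\lambda)$ is necessary when it dominates $\Psi_t$. The procedure uses $K$, $r$, $A$ and $\lambda$, and we have not studied adaptation, numerical performance or false discovery rate control.

The covariance estimator in Step 1 is not computationally efficient, but only the bound (S.1) below is needed. For $\lambda=d$, entrywise median-of-means estimation satisfies it, since an entrywise error $C\sqrt{t/n}$ gives an operator norm error $Cd\sqrt{t/n}$.

## Supplementary Materials

### S1. Preliminaries

Function norms are taken with respect to Lebesgue measure, and $\mathbb P_N$ denotes an average over one block. The constant $c_0$ is chosen last. Since $b^2\ge d^{-2}$ and $b^2\geq t/n$, the assumption $b\le c_0$ makes both $d$ and $n/t$ large. We use three known results.

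**(T1)** (Talagrand's inequality; Bousquet, 2002.) Consider a separable class of functions bounded by $L_0$, with variances at most $\sigma^2$. With probability at least $1-e^{-2t}$,
$$\sup_g|(\mathbb P_N-P)g|\le2E\sup_g|(\mathbb P_N-P)g|+C(\sigma\sqrt{t/n}+L_0t/n).$$
For a single function, the expectation term can be omitted.

**(T2)** (Relative deviations; Boucheron et al., 2005, Theorem 5.1.) If $t\ge\log n$, then with probability at least $1-e^{-2t}$ every interval $J\subset\mathbb R$ satisfies
$$|(\mathbb P_N-P)(J)|\le C\{\sqrt{P(J)t/n}+t/n\}.$$

**(T3)** (Oliveira and Rico, 2024, Theorem 1.3.) Consider $N'$ independent copies of a centered vector with covariance $\Sigma$, whose linear projections have kurtosis at most $\varkappa$. Put $\mathbf r=\operatorname{tr}\Sigma/\|\Sigma\|$. If $t\ge1$ and $N'\ge C(\mathbf r+t)$, their estimator has operator norm error at most $C\sqrt\varkappa\,\|\Sigma\|\sqrt{(\mathbf r+t)/N'}$ with probability at least $1-e^{-t}$.

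We apply (T1) and (T2) at most $Cnpd$ times, so their total failure probability is at most $Ce^{-t}$. Each block is analyzed conditionally on the preceding blocks and on the bounds already obtained for them.

### S2. Loadings and the Deconvolution Kernel

**Lemma S1.** *With probability at least $1-Ce^{-t}$, we have $\|\hat\mu-\mu\|_\infty\le C$, $\|\hat v_k\|\le1$ and $\|\hat v_k-v_k\|\le Cb$ for all $k$.*

*Proof.* The rows of $B$ have norm at most $C\sqrt{\lambda/d}\le C$, so the coordinates of $Z$ have bounded variances. Each lies within two standard deviations of its mean with probability at least $3/4$. Hoeffding's inequality gives the claim on the medians, with failure probability at most $de^{-N/8}\le e^{-t}$.

Let $\Sigma=\operatorname{Cov}(Z)$. By (A3) and (A4),
$$E\{u^T(Z-\mu)\}^4\le C(\|B^Tu\|^4+\|u\|^4)\le C(u^T\Sigma u)^2.$$
The normalized differences satisfy the same bound. Moreover $\|\Sigma\|\asymp\lambda$ and $\operatorname{tr}\Sigma\le Cd$. Thus (T3) gives
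$$\|\hat\Sigma-\Sigma\|\le C\lambda\sqrt{(d/\lambda+t)/n}. \tag{S.1}$$

Deleting a diagonal at most doubles an operator norm. The off-diagonal parts of $\Sigma$ and $BB^T$ agree, and $\|\operatorname{diag}(BB^T)\|\le C\lambda/d\le C\lambda b$. The matrix used in Step 1 is therefore within $C\lambda b$ of $BB^T$.

The eigengaps are at least $a\lambda$. By the Davis–Kahan theorem (Yu et al., 2015), the $k$th eigenvector is within $Cb$ of $\pm v_k$. Since $Cb<a$, the orientation rule picks the correct sign. Clipping is a projection onto a convex set containing $v_k$ and $0$, so it increases neither the error nor the norm. ∎

Put $\nu=\{1-1/(2r)\}/8$. Define $\bar D(v)=E\,D(v-w^T\varepsilon)$, where the expectation is over a fresh error vector.

**Lemma S2.** *For $c_*$ small enough, with probability at least $1-Ce^{-t}$ we have $\int D=\int\bar D=1$ and*
$$\int(1+|v|)|\bar D(v)|\,dv\le C,\qquad \int(1+|v|)|D(v)|\,dv\le M:=Ce^{\nu\ell}.$$

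*Proof. Step 1: the structure of a residual.* By clipping, $|\hat P_{lm}|\le KA^2/d$. Thus $\hat P$ has bounded absolute row sums, and $0\le\hat P_{ll}\le1$. Let $\alpha_l^T$ be the $l$th row of $(I-\hat P)B$. A fresh residual has coordinates
$$R_l=ER_l+(1-\hat P_{ll})\varepsilon_l+R_l',\qquad R_l'=\alpha_l^Tf-\sum_{m\ne l}\hat P_{lm}\varepsilon_m.$$
Here $R_l'$ is independent of $\varepsilon_l$, and $|ER_l|+\|\alpha_l\|\le C$. Consequently $ER_l^4\le C$ and $E(R_l')^2\le\|\alpha_l\|^2+C/d$.

Since $(I-\hat P)B=(\sum_kv_kv_k^T-\hat P)B$, Lemma S1 gives
$$\sum_l\|\alpha_l\|^2\le C\lambda b^2\le Cd/\ell. \tag{S.2}$$
The last inequality uses $\lambda\le d$ and $\ell\le n/t$.

*Step 2: sampling error.* Write $\varphi_U$ for the characteristic function of a variable $U$. We claim that
$$\max_{m=0,1,2}\ \sup_{|z|\le1}|\varphi_{U_l}^{(m)}(z)-\varphi_{R_l}^{(m)}(z)|\le C/\ell\quad\text{for all }l. \tag{S.3}$$
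Truncation changes $ER_l^me^{\mathrm izR_l}$ by at most $2ER_l^2I(|R_l|>\sqrt\ell)\le C/\ell$. The truncated summands have bounded variances, are bounded by $\ell$, and are $\ell^{3/2}$-Lipschitz in $z$.

Apply (T1) to their real and imaginary parts on a grid of mesh $\ell^{-5/2}$. The deviations are at most $C(\sqrt{t/n}+\ell t/n)$, which is at most $C/\ell$ because $\ell\le\log(n/t)$. This proves (S.3). In particular, $EU_l^2\le C$.

*Step 3: logarithms.* The variables $\varepsilon_l,R_l,R_l',U_l$ have bounded second moments. Their characteristic functions are therefore within $1/2$ of one on a fixed interval $[-z_0,z_0]\subset[-1,1]$. On this interval, put $\psi_U=\log\varphi_U$.

The identity $\psi_U''=\varphi_U''/\varphi_U-(\varphi_U'/\varphi_U)^2$ gives $|\psi_U''|\le6EU^2$. Differentiating it gives $|\psi_{\varepsilon_l}'''|\le C$. By independence,
$$\psi_{R_l}''(z)=(1-\hat P_{ll})^2\psi_{\varepsilon_l}''\{(1-\hat P_{ll})z\}+\psi_{R_l'}''(z).$$
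Together with (S.3) and $\ell\le d$, this yields
$$\sup_{|z|\le z_0}|\psi_{U_l}''(z)-\psi_{\varepsilon_l}''(z)|\le C(\ell^{-1}+\|\alpha_l\|^2). \tag{S.4}$$
None of the constants so far depends on $c_*$.

*Step 4: products.* We have $|w_l|\le c_*A\sqrt{\ell/d}\le z_0$ for small $c_*$. Let $\varphi$ be the characteristic function of $w^T\varepsilon$. On $[-1,1]$ we can write $\varphi/\hat\varphi=e^\Gamma$. Both laws are centered, so $\Gamma(0)=\Gamma'(0)=0$. By (S.2) and (S.4),
$$|\Gamma''|\le C\frac\ell d\sum_l(\ell^{-1}+\|\alpha_l\|^2)\le C.$$
Thus $\varphi/\hat\varphi$ and its first two derivatives are bounded.

Likewise, $\log\hat\varphi$ and its derivative vanish at zero, and its second derivative is bounded by $x=Cc_*^2\ell$. Hence $1/\hat\varphi$ and its first two derivatives are bounded by $(1+x)^2e^{x/2}\le e^{3x}$. Choose $c_*$ so that $3x\le\nu\ell$.

The Fourier transforms of $D$ and $\bar D$ are $\Upsilon/\hat\varphi$ and $\Upsilon\varphi/\hat\varphi$, and both equal one at zero. By Cauchy–Schwarz, $\int(1+|v|)|g(v)|dv\le C\|(1+v^2)g\|_2$ for any $g$. Plancherel's identity now gives both bounds. ∎

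We may take $M\ge1$. Since $M\le C(n/t)^\nu$ and $t/n\le\rho_t\le2(t/n)^{2/3}$, the choice of $s$ gives
$$M^2\sqrt{t/n}\le C,\qquad \frac{M^2st}n\le C,\qquad s^{-2r}+\frac{\sqrt{t(s+t)}}n\le C\rho_t, \tag{S.5}$$
$$M^4\ell\rho_t\le C(t/n)^{1/6}\log(n/t). \tag{S.6}$$
The right side of (S.6) can be made as small as required by decreasing $c_0$.

### S3. Bias and Variance of the Deconvolved Indicator

Fix $k$ and $j$. A fresh score has the form
$$Y=f^\circ+u^Tf+hw^T\varepsilon,\qquad f^\circ=\frac{\hat v_k^T\mu+\sqrt{\lambda_k}f_k}{\sqrt\lambda},\qquad u=\frac{B^T(\hat v_k-v_k)}{\sqrt\lambda}.$$
Here $\|u\|+h\le Cb$.

The variable $f^\circ$ is an increasing affine function of $f_k$, with slope bounded above and below. It therefore has the same index $\delta=\delta_{kj}$, and it satisfies (A2) and the inequalities in (A3) with modified constants. In Sections S3 and S4, the symbols $F$, $F(\cdot\mid x)$, $q$ and $Q$ refer to $f^\circ$, and $a$ denotes the modified radius.

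Put $\Delta=q-Q$. If $\Delta$ had a constant strict sign, so would $F(q\mid x)-\tau$, contradicting $EF(q\mid X_j)=\tau$. Thus the continuous function $\Delta$ has a zero, and its Hölder norm is bounded. Conditions (A1)–(A3) then give
$$\delta\asymp\|\Delta\|_2^2. \tag{S.7}$$

Let $G(y\mid x)=E\{H(y-Y)\mid X_j=x\}$, $G(y)=EH(y-Y)$ and $\bar m(x)=1+E(\|f\|\mid X_j=x)$. Note that $\|\bar m\|_2\le C$.

**Lemma S3.**

*(a) For all $x,y$, we have $|G(y\mid x)|\le C$ and $|G(y)-F(y)|\le Cb$.*

*(b) If $|y-Q(x)|\le a$, then*
$$|G(y\mid x)-F(y\mid x)|\le Cb,\qquad E\{H(y-Y)^2\mid X_j=x\}\le C(1+M^2\sqrt\ell\,b).$$

*(c) For all $x,y$, we have $\big|\int_{Q(x)}^y\{G(z\mid x)-F(z\mid x)\}dz\big|\le Cb\,\bar m(x)|y-Q(x)|$.*

*(d) With probability at least $1-e^{-2t}$, we have $\|\hat F-F\|_\infty+|\hat q-q|\le Cb$.*

*Proof.* Integrating out $\varepsilon$ gives
$$G(y\mid x)=\int P(f^\circ+u^Tf+hv\le y\mid X_j=x)\,\bar D(v)\,dv. \tag{S.8}$$
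Part (a) and the first bound in (b) follow from (A3) and Lemma S2.

For the second bound in (b), Lemma S2 gives
$$|H(z)-I(z\ge0)|\le\int_{|v|\ge|z|/h}|D|\le\frac M{1+|z|/h}.$$
Also $E|hw^T\varepsilon|\le C\lambda^{-1/2}\le C\sqrt\ell\,b$. Conditioning on $\varepsilon$ and using (A3), we get $P(|Y-y|\le z\mid X_j=x)\le C(z+\sqrt\ell\,b)$. Therefore
$$E\{(1+|Y-y|/h)^{-2}\mid X_j=x\}\le C\int_0^\infty\frac{hv+\sqrt\ell\,b}{(1+v)^3}\,dv\le C\sqrt\ell\,b,$$
which proves (b).

The $L_1$ distance between the distribution functions of two variables is at most their mean absolute difference. Hence (S.8) implies $\int|G(z\mid x)-F(z\mid x)|dz\le Cb\,\bar m(x)$. This proves (c) when $|y-Q(x)|>a$, and (b) covers the other case.

For (d), write
$$\hat F(y)-G(y)=(\mathbb P_N-P)I(Y\le y)+\int(\mathbb P_N-P)\{I(Y\le y-hv)-I(Y\le y)\}D(v)\,dv.$$
By (A3), conditionally on $\varepsilon$, any interval of length $h|v|$ contains $Y$ with probability at most $Cb(1+|v|)$. Thus (T2) gives
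$$\|\hat F-G\|_\infty\le C\{\sqrt{t/n}+M\sqrt{bt/n}+Mt/n\}\le Cb,$$
because $M^2t/n\le C\sqrt{t/n}\le Cb$ by (S.5). Now use (a). Finally, $|F(\hat q)-\tau|\le Cb$ and (A2) imply $|\hat q-q|\le Cb$. ∎

### S4. Proofs of Theorem 1 and Corollary 1

It suffices to prove part (i) and (3.1) for each pair $(k,j)$, and then to maximize over $k$.

**Proof of part (i).** Let $g_0\in\mathcal S_{s_1}$ be a cellwise Taylor approximation of $Q$. Then $\|g_0-Q\|_\infty\le Cs_1^{-r}$, and $g_0\in\mathcal G$ when $C_*$ is large. Define
$$\mathcal R(g)=E[L\{g(X_j)-Y\}-L\{Q(X_j)-Y\}]=E\int_{Q(X_j)}^{g(X_j)}\{G(y\mid X_j)-\tau\}dy.$$
For $g\in\mathcal G$, the difference $g-Q$ is bounded. Conditions (A2) and (A3) thus give $\int_{Q(x)}^{g(x)}\{F(y\mid x)-\tau\}dy\asymp\{g(x)-Q(x)\}^2$. By Lemma S3(c) and Cauchy–Schwarz,
$$c\|g-Q\|_2^2-Cb^2\le\mathcal R(g)\le C\|g-Q\|_2^2+Cb^2. \tag{S.9}$$

The loss $L$ is $2M$-Lipschitz. Consider the functions $L\{g(X_j)-Y\}-L\{g_0(X_j)-Y\}$ with $g\in\mathcal G$ and $\|g-g_0\|_2\le\varrho$. They are bounded by $CM$ and have variances at most $CM^2\varrho^2$.

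Since $\|\Phi_{s_1}(x)\|^2\le Cs_1$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected supremum in (T1) by $CM\varrho\sqrt{s_1/n}$. Apply (T1) for dyadic $\varrho$ between $n^{-1/2}$ and a large constant. As $\hat Q$ minimizes the empirical loss,
$$\mathcal R(\hat Q)\le\mathcal R(g_0)+CM\big\{(\|\hat Q-g_0\|_2+n^{-1/2})\sqrt{(s_1+t)/n}+t/n\big\}.$$
Combining this with (S.9) and solving the quadratic inequality gives
$$\|\hat Q-Q\|_2^2\le C\{b^2+s_1^{-2r}+M^2(s_1+t)/n\}. \tag{S.10}$$

Let $\bar\delta$ be the expectation of $\hat\delta_{kj}$ given the first four blocks. By Lemma S3(d), the Lipschitz property of $F$ and the triangle inequality,
$$|\bar\delta^{1/2}-\delta^{1/2}|\le C(b+\|\hat Q-Q\|_2).$$
The summands of $\hat\delta_{kj}$ lie in $[0,C]$, so their variance is at most $C\bar\delta$. By (T1), $|\hat\delta_{kj}-\bar\delta|\le C(\sqrt{\bar\delta t/n}+t/n)$. This implies $|\hat\delta_{kj}^{1/2}-\bar\delta^{1/2}|\le C\sqrt{t/n}$. Part (i) follows from (S.10) and $M^2\le Ce^{\ell/4}$.

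**Proof of part (ii).** Now $\ell=\ell_t$, so $b^2\le\eta_t$. Condition on the first three blocks. Put $S(x)=G(\hat q\mid x)-\tau$ and $\theta=E\{S(X_j)\Phi_s(X_j)\}$.

*Step 1: the population score.* By Lemma S3 and (A3),
$$|S(x)-\{F(q\mid x)-\tau\}|\le Cb\quad\text{if }|\Delta(x)|\le a/2. \tag{S.11}$$
Since $S$ is bounded, $|S|\le C(|\Delta|+b)$ everywhere. Bessel's inequality gives $\|\theta\|\le C(\|\Delta\|_2+b)$.

The function $S$ need not be smooth, so we obtain a lower bound by testing it against a smooth function. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-a/4,a/4]$ and vanishes outside $[-a/2,a/2]$. The function $\pi=\Delta\chi(\Delta)$ has bounded Hölder norm. Its projection $\pi_s$ onto $\mathcal S_s$ therefore satisfies $\|\pi-\pi_s\|_2\le Cs^{-r}$.

If $\|\Delta\|_\infty\le a/4$, then $\pi=\Delta$. Otherwise $|\Delta|$ takes the value $a/8$, because $\Delta$ has a zero. Hölder continuity then provides an interval of length at least $c$ on which $a/16\le|\Delta|\le a/4$. In this second case, $\|\pi\|_2\ge c$ and $\delta\ge c$. In both cases, $\|\pi\|_2\asymp\|\Delta\|_2$.

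By (S.11) and (A2), $S\pi\ge c\pi^2-Cb|\pi|$. Thus
$$\|\theta\|\,\|\pi\|_2\ge E\{S(X_j)\pi_s(X_j)\}\ge c\|\pi\|_2^2-Cb\|\pi\|_2-C(\|\Delta\|_2+b)s^{-r}.$$
If $\|\Delta\|_2\ge b$, dividing by $\|\pi\|_2$ gives $\|\theta\|\ge c\|\Delta\|_2-C(b+s^{-r})$. If $\|\Delta\|_2<b$, this inequality is trivial. In view of (S.5) and (S.7),
$$c\delta-C\eta_t\le\|\theta\|^2\le C(\delta+\eta_t). \tag{S.12}$$

*Step 2: fluctuations.* For all $x$,
$$E[\{H(\hat q-Y)-\tau\}^2\mid X_j=x]\le V:=C(1+M^2\sqrt\ell\,b+M^2\delta).$$
Indeed, Lemma S3(b) applies at every $x$ if $\|\Delta\|_\infty\le a/4$. Otherwise $\delta\ge c$, and the bound $|H|\le M$ suffices.

For a unit vector $e$, the variable $\{H(\hat q-Y)-\tau\}e^T\Phi_s(X_j)$ has variance at most $CV$ and is bounded by $CM\sqrt s$. By (S.5), $M\sqrt s\,t/n\le C\sqrt{t/n}$.

Write $E_m=\hat\theta_m-\theta$, so that $E\|E_m\|^2\le CVs/n$. Applying (T1) to a fixed direction and to the unit sphere gives, respectively,
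$$|e^TE_m|\le C\sqrt{Vt/n},\qquad \|E_4\|\le C\sqrt{V(s+t)/n}.$$
Use the first bound in the direction of $\theta$ for $m=4,5$. Conditionally on $I_4$, use it also for $m=5$ in the direction of $E_4$. Since $T_{kj}-\|\theta\|^2=\theta^T(E_4+E_5)+E_4^TE_5$, we obtain
$$|T_{kj}-\|\theta\|^2|\le C\|\theta\|\sqrt{Vt/n}+CV\frac{\sqrt{t(s+t)}}n\le\tfrac12\|\theta\|^2+CV\rho_t. \tag{S.13}$$

Finally,
$$V\rho_t=C\{\rho_t+(M^4\ell\rho_t)^{1/2}\,b\sqrt{\rho_t}+M^2\rho_t\,\delta\}.$$
By (S.6), the first two terms are at most $C\eta_t$, and the coefficient of $\delta$ is arbitrarily small for small $c_0$. Combining (S.12) and (S.13) proves (3.1). The two inclusions follow at once.

**Proof of part (iii).** Under the first gap condition, the lower bound in (3.1) for any active covariate exceeds the upper bound for any inactive one. The second assertion follows from part (i). ∎

**Proof of Corollary 1.** In (i), $\ell_t\ge\kappa\log n$ for large $n$, and substitution gives $\eta_t=o(n^{-\kappa})$. In (ii), both choices of $\ell$ are admissible and give $\epsilon_n=o(n^{-\kappa})$. Since $\delta_j\le1$, we have $|\hat\delta_j-\delta_j|\le\epsilon_n(2+\epsilon_n)$. ∎

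### S5. Proofs of Theorems 2 and 3

We combine high-frequency perturbations, as in the deconvolution lower bounds of Fan (1991), with the random sign mixtures of Ingster (1993).

**A family of alternatives.** Fix a real, even Schwartz function $\phi$ with $\phi(0)=1$, whose Fourier transform is supported in $\{1<|z|<2\}$. For a free parameter $h\in(0,1]$, put $\Omega(y)=h\phi(y/h)$. Let $\mathcal N_\sigma$ be the $N(0,\sigma^2)$ density.

The $L_1$ norm of a function is bounded by a constant times the Sobolev $H^1$ norm of its Fourier transform. Hence
$$\|\Omega'*\mathcal N_\sigma\|_1=h\|\phi'*\mathcal N_{\sigma/h}\|_1\le C(1+\sigma^2/h^2)e^{-\sigma^2/(2h^2)}\le Ce^{-\sigma^2/(4h^2)}. \tag{S.14}$$

Let $F_0$ have mean zero, variance one and a density $g_0(y)\asymp(1+|y|)^{-6}$ that equals a constant $g$ near its $\tau$th quantile $q$. Such a law is obtained by attaching small polynomial tails to a uniform density and rescaling.

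Fix a nonzero smooth function $\vartheta$, supported in $(0,1)$, with $|\vartheta|\le1$ and $\vartheta(1-x)=-\vartheta(x)$. For an integer $s\ge1$, signs $e\in\{-1,1\}^s$ and an amplitude $\epsilon\le c\min(h,s^{-r})$, define
$$\zeta_e(x)=\epsilon\sum_{i=1}^se_i\vartheta(sx-i+1),\qquad \beta_e(x)=-\frac{g\,\zeta_e(x)}{\Omega(\zeta_e(x))}.$$
For small $c$, we have $\Omega(\zeta_e)\ge h/2$ and so $|\beta_e|\le C\epsilon/h$. Since $\Omega$ is even, $\beta_e$ is an odd function of $\zeta_e$. Thus $\int\beta_e=0$, and reversing $e_i$ reverses $\beta_e$ on the $i$th cell.

Let $X$ be uniform on $[0,1]^p$. Given $X$, let $f_1$ have distribution function
$$F_0(y)+\beta_e(X_J)\Omega(y-q). \tag{S.15}$$
Because $|\Omega'(y-q)|\le Cg_0(y)$ uniformly in $h\le1$, its density lies between $g_0/2$ and $3g_0/2$. The marginal distribution is exactly $F_0$. At $y=q+\zeta_e(X_J)$, expression (S.15) equals $\tau$. The conditional quantile is therefore $q+\zeta_e(X_J)$, and
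$$\delta_{1J}=g^2\|\zeta_e\|_2^2=c\epsilon^2.$$

**Proof of Theorem 2.** Let $f_2,\ldots,f_K$ be uniform on $[-\sqrt3,\sqrt3]$, independent of each other and of everything else. Take $\mu=0$ and $\lambda_k=(K+1-k)\lambda$. Let $v_k=o_k$ be the normalized indicators of $K$ disjoint blocks of $\lfloor d/K\rfloor$ coordinates. Conditions (A1), (A2) and (A5) hold for large $A$. Also $\mathcal A_\tau=\{J\}$, and all other indices vanish.

To verify (A3), we may assume $\|u\|\le1/2$. Given $X$, the factors are independent, and each has a distribution function $F$ with $(1+|y|)F'(y)\le C$. Condition also on the factors other than $f_k$, and put $v'=v-\sum_{m\ne k}u_mf_m$. Then
$$\big|F\{(y+v')/(1+u_k)\}-F(y)\big|\le C(|v'|+|u_k|).$$
Averaging gives both inequalities in (A3). The fourth moments are bounded by the choice of $g_0$.

Let $P_0$ be the law with $\epsilon=0$. The likelihood ratio of one observation $(Z,X)$ with respect to $P_0$ is $1+\beta_e(X_J)\Lambda(Z)$, where
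$$\Lambda(Z)=E_0\{\Omega'(f_1-q)/g_0(f_1)\mid Z\},\qquad|\Lambda|\le C.$$
Let $\mathcal L_J$ be the likelihood ratio of the sample, averaged over $e$. Put
$$\Xi=nE_0(\Lambda^2)\|\beta_e\|_2^2\le CnE_0(\Lambda^2)\epsilon^2/h^2.$$
For independent uniform sign vectors $e,e'$,
$$E_0\mathcal L_J^2=E_{e,e'}\Big(1+\frac\Xi{ns}\sum_ie_ie_i'\Big)^n\le\cosh^s(\Xi/s)\le\exp\{\min(\Xi,\Xi^2/s)\}. \tag{S.16}$$

We give four admissible choices that make the exponent in (S.16) at most $t/4$. In each, $c_3$ is a sufficiently small constant. The first three use standard normal errors.

1. Take $h=s=1$ and $\epsilon^2=c_3t/n$. Then $\Xi\le Cc_3t$.

2. Put $\varrho=(\sqrt t/n)^{4r/(4r+1)}$. Take $h=1$, $s=\lceil\varrho^{-1/(2r)}\rceil$ and $\epsilon^2=c_3\varrho$. Then $\Xi^2/s\le Cc_3^2n^2\varrho^{2+1/(2r)}=Cc_3^2t$.

3. Take $h^{-2}=4\lambda_1\log(n/t)$, $s=1$ and $\epsilon^2=c_3h^2$. The variable $v_1^TZ/\sqrt{\lambda_1}$ equals $f_1$ plus normal noise of variance $\sigma^2=1/\lambda_1$. The component of $Z$ orthogonal to $v_1$ is independent of $(f_1,v_1^TZ)$. By (S.14),
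$$E_0\Lambda^2\le CE_0|\Lambda|=C\|\Omega'*\mathcal N_\sigma\|_1\le Ct/n.$$
Hence $\Xi\le Cc_3t$.

4. Take $h^{-2}=\lambda_1d$, $s=1$ and $\epsilon^2=c_3h^2$. Give each error the density proportional to $\{\sin(x/6)/x\}^6$. It satisfies (A4), and its characteristic function vanishes outside $[-1,1]$. Thus $E_0\{\Lambda(Z)e^{\mathrm iz^TZ}\}=0$ if $\|z\|_\infty>1$. If $\|z\|_\infty\le1$, this expectation has as a factor the Fourier transform of $\Omega'$ at $\sqrt{\lambda_1}v_1^Tz$. That factor vanishes, because $|\sqrt{\lambda_1}v_1^Tz|\le1/h$. Hence $\Lambda=0$ and $\Xi=0$.

Choose the case with the largest $\epsilon$. Then $\delta_J\ge c\Psi_t$ and $E_0\mathcal L_J^2\le p^{1/4}$. By Cauchy–Schwarz,
$$\frac1p\sum_JE_0\{\mathcal L_JI(J\in\hat S)\}\le p^{1/8}\big(E_0|\hat S|/p\big)^{1/2}\le p^{-1/8}.$$
Some pair $(J,e)$ therefore has the required property. ∎

**Proof of Theorem 3.** Now let $F_0$ be uniform on $[-\sqrt3,\sqrt3]$, with density $g$ and $\tau$th quantile $q$. Choose $a_2>0$ with $[q-2a_2,q+2a_2]\subset[-\sqrt3,\sqrt3]$, and a small constant $a_1\le a_2/2$.

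Multiply $\Omega$ by a fixed smooth even cutoff that is supported in $[-a_1,a_1]$ and equals one near zero. We keep the notation $\Omega$ for the product. Since $\phi$ is a Schwartz function, $\Omega'$ remains bounded and changes by $O(h^m)$ in $L_1$, for every $m$.

Suppose that $h$ is a constant times a negative power of $n$, and that $d\log n=o(h^{-2})$. Then (S.14), with $\sigma=d^{-1/2}$, gives
$$n\|\Omega'*\mathcal N_\sigma\|_1\to0. \tag{S.17}$$
The average of the indicators is $f$ plus $N(0,\sigma^2)$ noise, and their contrasts are independent of this average and of $X$. Consequently, adding a bounded function of $X$ times a translate of $\Omega$ to the conditional distribution function changes the law of the sample by $o(1)$ in total variation.

*(i)* Use (S.15) with $s=1$, $\epsilon=ch$ and $h=C_3n^{-\kappa/2}$. For a large fixed $C_3$, we have $\delta_J\ge C_2n^{-\kappa}$. The conditions are verified as before. By (S.17), the average over $J$ of $P(J\in\hat S)$ is at most $E_0|\hat S|/p+o(1)$, which tends to zero.

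*(ii)* Fix a smooth $\chi_0$ that equals one on $[-a_2,a_2]$ and vanishes outside $[-2a_2,2a_2]$. Fix a smooth $\zeta_0$ with $|\zeta_0|\le a_1$, $\zeta_0(1-x)=-\zeta_0(x)$, and $\zeta_0=a_1$ on $[0,1/4]$. Under the first law, the conditional distribution function of $f$ given $X$ is
$$F_0(y)-g\zeta_0(X_1)\chi_0(y-q).$$
It equals $\tau+g\{y-q-\zeta_0(X_1)\}$ for $|y-q|\le a_2$, so the conditional quantile is $q+\zeta_0(X_1)$.

Let $\zeta_1$ be $ch$ times a fixed nonzero, nonnegative smooth function supported in $(0,1/4)$. Put $\beta=-g\zeta_1/\Omega(\zeta_1)$ on $[0,1/2]$, and extend it by $\beta(1-x)=-\beta(x)$. The second law adds $\beta(X_1)\Omega(y-q-a_1)$ to the conditional distribution function of the first.

For small $a_1$ and $c$, both conditional densities lie in $[g/2,3g/2]$ on $[-\sqrt3,\sqrt3]$, and both marginal laws equal $F_0$. For $x\le1/4$, the added term moves the conditional quantile by $\zeta_1(x)$. For $1/4<x<3/4$, it is zero. For $x\ge3/4$, it vanishes at the quantile $q-a_1$.

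The second conditional quantile is therefore $q+\zeta_0+\zeta_1$, and both laws satisfy the conditions. Both indices are at least $g^2\|\zeta_0\|_2^2$, and they differ by at least $2g^2a_1\int\zeta_1\ge ch$.

Take $h=C_3n^{-\kappa}$, with $C_3$ so large that this difference exceeds $2C_2n^{-\kappa}$. By (S.17), the two sample laws are at total variation distance $o(1)$. Any estimator thus errs by at least $C_2n^{-\kappa}$ with probability at least $1/2-o(1)$ under one of them. ∎

## References

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics 9*, 323–375.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique 334*, 495–500.

Butucea, C. and N. Stepanova (2017). Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics 11*, 2321–2357.

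Cai, C., G. Li, Y. Chi, H. V. Poor, and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *The Annals of Statistics 49*, 944–967.

Chakraborty, S. and D. Dunson (2026). Factor-assisted density estimation: when ambient dimension enables oracle rates. arXiv:2610.20944.

Dattner, I., M. Reiß, and M. Trabs (2016). Adaptive quantile estimation in deconvolution with unknown error distribution. *Bernoulli 22*, 143–192.

Delaigle, A., P. Hall, and A. Meister (2008). On deconvolution with repeated measurements. *The Annals of Statistics 36*, 665–685.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics 19*, 1257–1272.

Fan, J., Y. Feng, and R. Song (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association 106*, 544–557.

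He, X., L. Wang, and H. G. Hong (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics 41*, 342–369.

Horowitz, J. L. and M. Markatou (1996). Semiparametric estimation of regression models for panel data. *The Review of Economic Studies 63*, 145–168.

Ingster, Y. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics 2*.

Ingster, Y. I. and N. Stepanova (2014). Adaptive variable selection in nonparametric sparse regression. *Journal of Mathematical Sciences 199*, 184–201.

Jochmans, K. and M. Weidner (2024). Inference on a distribution from noisy draws. *Econometric Theory 40*, 60–97.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Oliveira, R. I. and Z. F. Rico (2024). Improved covariance estimation: optimal robustness and sub-Gaussian guarantees under heavy tails. *The Annals of Statistics 52*, 1953–1977.

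Pan, H., W. Xiong, and M. Ai (in press). Conditional quantile-based variable screening with FDR control in joint factor models. *Statistica Sinica*. doi:10.5705/ss.202025.0167.

Shao, X. and J. Zhang (2014). Martingale difference correlation and its use in high-dimensional variable screening. *Journal of the American Statistical Association 109*, 1302–1318.

Stefanski, L. A. and R. J. Carroll (1990). Deconvoluting kernel density estimators. *Statistics 21*, 169–184.

Tian, K., W. Kong, and G. Valiant (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems 30*.

Vinayak, R. K., W. Kong, G. Valiant, and S. M. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

Wang, H. J., L. A. Stefanski, and Z. Zhu (2012). Corrected-loss estimation for quantile regression with covariate measurement errors. *Biometrika 99*, 405–421.

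Yu, C., W. Guo, X. Song, and H. Cui (2023). Feature screening with latent responses. *Biometrics 79*, 878–890.

Yu, Y., T. Wang, and R. J. Samworth (2015). A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika 102*, 315–323.
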